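\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}

\title{Bounding the Rationality Number via Antichains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em rationality number} of a preference matrix is the least $\alpha$ for which the matrix can be explained by voters holding partial orders of width at most $\alpha$. Totschnig, Vasishta and Vetta proved that, for half-integral matrices, it never exceeds the chromatic number $k$ of the unanimity graph, and that for each $k$ it can be as large as $k/5$. We give a one-paragraph proof of their lower bound, with the optimal value $k$ in place of $k/5$. The candidates lie on a grid whose orientation is known from digraph colouring. We observe that every voter must make each candidate maximal in its row or minimal in its column, which exhibits a large antichain directly. The proof needs no randomness, no dichromatic colouring and no appeal to Dilworth's theorem. We also reprove their bounds for integral matrices, with a shorter argument for the upper bound.
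\end{abstract}

\section{Introduction}

Data on pairwise choices often cannot be explained by agents who each rank all of the options. Totschnig, Vasishta and Vetta~\cite{TVV} proposed to measure this failure by allowing an agent to leave some pairs of options uncompared. How large a set of mutually uncompared options must we then tolerate? Their two main theorems answer this question in the worst case, up to constant factors, for half-integral and for integral data. The purpose of this paper is to prove those theorems more simply.

\subsection{The Model}

We use the model of~\cite{TVV}. A {\em preference matrix} on $n$ candidates is a non-negative matrix $M=(p_{uv})$ with zero diagonal and with $p_{uv}+p_{vu}=1$ whenever $u\ne v$. It is {\em half-integral} if its entries lie in $\{0,\frac12,1\}$, and {\em integral} if they lie in $\{0,1\}$.

Each voter holds a strict partial order $\succ$ on the candidates. A {\em chain} is a set of pairwise comparable candidates, an {\em antichain} is a set of pairwise incomparable candidates, and the {\em width} of the voter is the size of a largest antichain. A finite, non-empty set of voters $\mathcal V$ is {\em consistent} with $M$ if
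\begin{equation}\label{eq:consistent}
\frac{\#\{\text{voters in $\mathcal V$ with } u\succ v\}}{|\mathcal V|}\ \le\ p_{uv}
\qquad\text{for all } u\neq v. \tag{$\ast$}
\end{equation}
The definition in~\cite{TVV} also asks that at least a $p_{uv}$ fraction of the voters have $v\not\succ u$, but this is just \eqref{eq:consistent} for the pair $(v,u)$. The {\em rationality number} $\alpha(M)$ is the least integer $\alpha$ such that some set of voters, all of width at most $\alpha$, is consistent with $M$.

Write $u\to v$ when $p_{uv}=1$. These arcs form the {\em voting graph} $D_M$. Forgetting their directions gives the {\em unanimity graph} $G_M$, whose chromatic number is denoted $\chi(G_M)$. Every orientation of a simple graph is the voting graph of exactly one half-integral matrix, in which non-adjacent pairs get the value $\frac12$. The integral matrices correspond to the tournaments. Logarithms are to base $2$.

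\subsection{An Example}

\noindent{\tt Example I.} Figure~\ref{fig:example} shows a matrix whose voting graph is the cycle $1\to3\to2\to4\to1$. A total order must go against some arc of this cycle, in violation of~\eqref{eq:consistent}, so $\alpha(M)\ge2$. Now take one voter whose only preferences are $1\succ2$ and $3\succ4$, and another whose only preferences are $2\succ1$ and $4\succ3$. Both have width $2$, and together they satisfy~\eqref{eq:consistent}. Hence $\alpha(M)=\chi(G_M)=2$. Our half-integral lower bound uses the same picture with more rows and columns.

\begin{figure}[h]
\centering
\begin{minipage}{0.4\textwidth}
\[
M=\begin{bmatrix}
0&\frac12&1&0\\[2pt]
\frac12&0&0&1\\[2pt]
0&1&0&\frac12\\[2pt]
1&0&\frac12&0
\end{bmatrix}
\]
\end{minipage}
\begin{minipage}{0.3\textwidth}
\centering
\begin{tikzpicture}[->,>=stealth,thick,every node/.style={circle,draw}]
\node (a) at (0,1.8) {$1$};
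\node (b) at (2,1.8) {$2$};
\node (c) at (0,0) {$3$};
\node (d) at (2,0) {$4$};
\draw (a)--(c); \draw (c)--(b); \draw (b)--(d); \draw (d)--(a);
\end{tikzpicture}
\end{minipage}
\caption{A half-integral matrix with rationality number $2$, and its voting graph.}
\label{fig:example}
\end{figure}

\subsection{Our Results}

Section~\ref{sec:half} treats half-integral matrices.

\begin{theorem}\label{thm:half}
Every half-integral preference matrix $M$ satisfies $\alpha(M)\le\chi(G_M)$. For every integer $k\ge1$ there is a half-integral preference matrix $M$ on $k^3$ candidates with
\[
\alpha(M)=\chi(G_M)=k.
\]
\end{theorem}

This is Theorem~1 of~\cite{TVV} with its factor $\frac15$ removed; closing that gap was posed there as a problem. Our main contribution is the proof of the lower bound (Lemma~\ref{lem:lower-half}), which consists of one use of transitivity and one count.

Section~\ref{sec:integral} treats integral matrices, for which $\chi(G_M)=n$.

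\begin{theorem}\label{thm:integral}
Every integral preference matrix $M$ on $n\ge2$ candidates satisfies
\[
\alpha(M)\le \log(2e)\cdot\frac{n}{\log n}<\frac{3n}{\log n}.
\]
For every $n\ge1$ there is an integral preference matrix $M$ on $n$ candidates with
\[
\alpha(M)\ge\frac{n}{2\log n+1}.
\]
\end{theorem}

This contains Theorem~2 of~\cite{TVV}. For the upper bound we keep their greedy algorithm, but replace its analysis in dyadic phases by the inequality $k!\le2^n$, where $k$ is the number of chains it produces.

The upper bound in Theorem~\ref{thm:half} and the lower bound in Theorem~\ref{thm:integral} already had short proofs. We include them for completeness and claim no novelty for them. No proof below relies on an outside result.

\subsection{Literature Review}

The half-integral lower bound in~\cite{TVV} has two stages. First, Dilworth's theorem~\cite{Dil} splits a voter of width $\alpha$ into $\alpha$ chains, each of which induces an acyclic subgraph of $D_M$. Thus $\alpha(M)$ is at least the {\em dichromatic number}~\cite{NL} of $D_M$, the least number of acyclic sets that partition its vertices. Second, a random orientation of a complete $k$-partite graph is shown to have no large acyclic set. This stage merges parts, packs edge-disjoint triangles using Hall's theorem, and ends with a union bound.

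Sharper forms of the second stage exist in the graph theory literature. Random orientations of complete $k$-partite graphs with dichromatic number exactly $k$ come from Mohar and Wu~\cite{MW} and from Akbari, Ghodrati, Jabalameli and Saghafian~\cite[Theorem~4]{AGJS}.

The explicit orientation that we use is also known. Nassar and Yuster~\cite[Section~3]{NY} studied a tournament version of it. Sadhukhan~\cite[Theorem~2.11]{Sad} showed that, with $k$ parts of size $m$, it has dichromatic number at least $km/(k+2m-2)$. In the terminology of Aboulker, Havet, Pirot and Schabanel~\cite{AHPS}, it is the {\em backward-blowup} of a transitive tournament. Their Lemma~4.2, the closest result to ours, shows that its dichromatic number is $k$ once $m>(k-1)^2$. Given a colouring with $k-1$ colours, they find a monochromatic arc in each copy of the tournament, then many such arcs of one colour, and then a directed cycle through some of these arcs.

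Consequently, the value $k$ in Theorem~\ref{thm:half} can also be deduced by combining Dilworth's theorem with~\cite{AGJS} or~\cite{AHPS}. What is new here, to our knowledge, is an argument that dispenses with both stages. We never pass from width to chains, and so have no colouring to analyse: the rows and columns of the grid supply the antichains themselves. The final count is the familiar one for $0$--$1$ matrices that avoid an L-shaped pattern; see~\cite{FH} for that subject.

For tournaments, the halving argument that finds a transitive set of logarithmic size goes back to Stearns~\cite{Ste}, and the random construction to Erd\H{o}s and Moser~\cite{EM}. Repeatedly removing such sets is known to use at most $(1+o(1))n/\log n$ of them; see~\cite[Section~1]{AHPS}. The merit of our calculation is that it is short and holds for every $n\ge2$.

\section{Preliminaries}

Our lower bounds use only one consequence of consistency.

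\begin{observation}\label{obs:arc}
If $u\to v$, then no voter in a set consistent with $M$ has $v\succ u$.
\end{observation}

Indeed, $p_{vu}=0$, so this is an instance of~\eqref{eq:consistent}.

We estimate width in two elementary ways. If $q$ chains cover the $n$ candidates then the width is at most $q$, since an antichain meets each chain at most once. If $q$ antichains cover them then the width is at least $n/q$, by averaging.

\section{Half-Integral Preference Matrices}\label{sec:half}

\subsection{An Upper Bound for Half-Integral Matrices}

The upper bound is the two-voter construction of~\cite{TVV}.

\begin{lemma}\label{lem:upper-half}
Every half-integral preference matrix $M$ satisfies $\alpha(M)\le\chi(G_M)$.
\end{lemma}
\begin{proof}
Properly colour $G_M$ with $\chi(G_M)$ colours. Let one voter order each colour class as a chain and make no comparisons between classes. Let a second voter hold the reverse partial order. Both have width $\chi(G_M)$. If distinct candidates $u$ and $v$ share a colour, then $p_{uv}=\frac12$ and exactly one of the two voters has $u\succ v$. Otherwise neither voter has $u\succ v$. In both cases \eqref{eq:consistent} holds.
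\end{proof}

\subsection{A Lower Bound for Half-Integral Matrices}

Place $km$ candidates in a grid with $k$ rows and $m$ columns. Candidates in the same row are non-adjacent. Any two candidates in different rows are joined by an arc, which points
\begin{center}
{\em downwards} if they are in the same column, and {\em upwards} otherwise.
\end{center}
Let $M_{k,m}$ be the half-integral matrix with this voting graph; {\tt Example I} is $M_{2,2}$. Its unanimity graph is complete $k$-partite, with the rows as parts, and so has chromatic number $k$.

\begin{lemma}\label{lem:lower-half}
For all integers $k,m\ge1$ we have $\alpha(M_{k,m})\ge\dfrac{km}{k+m}$.
\end{lemma}
\begin{proof}
Take any voter in a set consistent with $M_{k,m}$. We claim that, under this voter's order,
\begin{center}
{\em every candidate is maximal in its row or minimal in its column.}
\end{center}
Suppose $u$ is neither. Then $v\succ u\succ w$ for some $v$ in the row of $u$ and some $w$ in the column of $u$. Arcs within a column point downwards, so $w$ lies below $u$ by Observation~\ref{obs:arc}. Thus $w$ is in a lower row than $v$ and in a different column, which means that $w\to v$ (see Figure~\ref{fig:corner}). But $v\succ w$ by transitivity, contradicting Observation~\ref{obs:arc}. This proves the claim. The maximal elements of any one row form an antichain, as do the minimal elements of any one column. So $k+m$ antichains cover all $km$ candidates, and one of them has size at least $km/(k+m)$.
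\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,thick,cand/.style={circle,draw,minimum size=22pt,inner sep=0pt}]
\node[cand] (v) at (0,2) {$v$};
\node[cand] (u) at (3.2,2) {$u$};
\node[cand] (w) at (3.2,0) {$w$};
\draw[->,dashed,red] (v)--node[above]{$v\succ u$}(u);
\draw[->,dashed,red] (u)--node[right]{$u\succ w$}(w);
\draw[->] (w)--node[below left]{$p_{wv}=1$}(v);
\end{tikzpicture}
\caption{No voter can hold both of the dashed preferences.}
\label{fig:corner}
\end{figure}

Taking $m=k^2$ gives
\[
\alpha(M_{k,k^2})\ \ge\ \frac{k^2}{k+1}\ >\ k-1.
\]
The rationality number is an integer, so it is at least $k$. With Lemma~\ref{lem:upper-half}, this completes the proof of Theorem~\ref{thm:half}. We remark that $m=\lceil k/4\rceil$ columns already give the original bound of $k/5$.

\section{Integral Preference Matrices}\label{sec:integral}

In this section $D_M$ is a tournament. Call a sequence $v_1,\dots,v_t$ of distinct candidates {\em transitive} if $v_i\to v_j$ whenever $i<j$.

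\subsection{An Upper Bound for Integral Matrices}

\begin{lemma}\label{lem:upper-integral}
Every integral preference matrix $M$ on $n\ge2$ candidates satisfies $\alpha(M)\le n\log(2e)/\log n$.
\end{lemma}
\begin{proof}
Any $r\ge1$ candidates contain a transitive sequence of some length $s$ with $2^s\ge r+1$. To find it, select a candidate with at least $(r-1)/2$ out-neighbours among them, and continue within those out-neighbours. Each selection at worst halves the quantity $r+1$, and we stop only when this quantity equals $1$.

Remove such sequences one after another until no candidates remain. Say there are $k$ of them. Consider a voter who orders each sequence as a chain, from first to last, and makes no other comparisons. This voter has $u\succ v$ only when $p_{uv}=1$, and so satisfies \eqref{eq:consistent} alone. Hence $\alpha(M)\le k$.

Let $s_i$ be the length of the $i$th sequence {\em from the end}. At least $i$ candidates remained when it was chosen, so $i\le2^{s_i}$. Multiplying these inequalities gives $k!\le2^n$. Since $n^k/k!$ is a term in the series for $e^n$,
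\[
n^k\ \le\ e^n\,k!\ \le\ (2e)^n.
\]
Taking logarithms finishes the proof.
\end{proof}

\subsection{A Lower Bound for Integral Matrices}

As in~\cite{TVV}, we use the random tournament of Erd\H{o}s and Moser~\cite{EM}. Sorting the candidates by height, as in Mirsky~\cite{Mir}, takes the place of Dilworth's theorem.

\begin{lemma}\label{lem:lower-integral}
For every $n\ge1$ there is an integral preference matrix $M$ on $n$ candidates with $\alpha(M)\ge n/(2\log n+1)$.
\end{lemma}
\begin{proof}
Put $t=\lfloor2\log n\rfloor+2$, and orient each pair of candidates by an independent fair coin. As $t-1>2\log n$, the expected number of transitive sequences of length $t$ is at most
\[
n^t\,2^{-t(t-1)/2}=\bigl(n\,2^{-(t-1)/2}\bigr)^t<1.
\]
So some tournament has none. Let $M$ be its matrix, and take any voter in a set consistent with $M$. By Observation~\ref{obs:arc}, each chain of this voter, read from the top, is a transitive sequence. It therefore has at most $t-1$ elements. Label each candidate by the size of the largest chain in which it is the top element. If $u\succ v$ then $u$ has the larger label. Hence the labels divide the candidates into at most $t-1\le2\log n+1$ antichains, and one of these has size at least $n/(2\log n+1)$.
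\end{proof}

Since $2e<8$, Theorem~\ref{thm:integral} follows from Lemmas~\ref{lem:upper-integral} and~\ref{lem:lower-integral}.

\end{document}
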